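\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\e}{\varepsilon}

\title{The Threshold of the Random $k$-Exact Cover Problem\\ for Every $k\geq 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that for every $k\geq 3$ the satisfiability threshold of random $k$-Exact Cover (positive 1-in-$k$ SAT) converges to a constant $r_k$. For $k=3$ this was conjectured by Kalapala and Moore. We also identify $r_k$: it is the density at which a zero-temperature M\'ezard--Parisi variational formula becomes positive.

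It follows that $r_k$ is computable, that survey propagation gives rigorous upper bounds on it, and that $r_3\leq 0.64$. For $1-e^{-kr_k}\leq q<1$, the threshold for the existence of two solutions of overlap approximately $q$ is exactly $r_k$.
\end{abstract}

\section{Introduction}

The {\em cavity method} of Statistical Physics predicts that many random constraint satisfaction problems become unsatisfiable at a definite density of constraints, and it expresses this density through a hierarchy of {\em replica symmetry breaking} steps. For random $k$-SAT the prediction is now a theorem. Ding, Sly and Sun \cite{DSS} proved it for large $k$. Carenini \cite{Car} showed that the threshold converges for every $k\geq3$. Panchenko \cite{P2} identified the limit, using the M\'ezard--Parisi formula \cite{P1,O1} and a deletion argument from \cite{O2}, and Achlioptas and Vorobyev \cite{AV} showed that one step of the hierarchy suffices. Convergence is also known for NAE-SAT and hypergraph 2-colorability \cite{Zak}.

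Much less has been proved about {\em random $k$-Exact Cover}, where every clause must contain exactly one true variable. Its transition is sharp, but around a density that might depend on the number of variables \cite{Ist}. In 2005 Kalapala and Moore \cite{KM} conjectured that for $k=3$ there is a constant threshold, and proved satisfiability up to density $0.546$. The best upper estimate we know of is the value $0.644$ of Knysh et al.\ \cite{KSM}, while the cavity method predicts about $0.626$ \cite{RSZ}. The threshold is known in the different model in which all variables have the same degree \cite{Moo}. Istrate and Negrea \cite{IN}, whose paper is our starting point, asked for the threshold at which two solutions of overlap $q$ cease to exist. They gave a first moment upper bound and, for $k=3$, a lower bound of at most $1/6$.

In this paper we prove the conjecture of Kalapala and Moore, for all $k\geq 3$, and give an exact variational formula for the threshold. Two obstacles keep the $k$-SAT proofs from applying.

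First, the interpolation method \cite{FL,PT,BGT} needs a convexity property that the exactly-one constraint lacks: already the violation probability $1-kp(1-p)^{k-1}$ is not convex in $p$. We write the cost of a clause as an OR constraint plus a linear term, as in the classical reduction of set partitioning to set covering \cite{BP}, and we keep the linear terms in place throughout the interpolation. The reservoir of unused occurrences that makes this possible is borrowed from interpolation with prescribed degrees \cite{Mon1,Sal}.

Second, one must pass from $o(n)$ violated clauses to none. For $k$-SAT this uses the fact that the two values of a variable are tested by independent sets of clauses \cite{Car,O2,P2}. Here both values are tested by the same clauses. We show instead that a violated clause has many local repairs that leave its neighborhood through disjoint sets of variables, and that a set of assignments that survives many more random clauses is very unlikely to block all of them.

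We also need a cavity bound of the kind established in \cite{O1,P1}. We claim no novelty for that kind of statement, but we give a short self-contained proof. We do not prove that one step of replica symmetry breaking suffices, and we determine the $q$-overlap threshold only for $q$ in an interval ending at $1$.

\section{Preliminaries}

Throughout, $k\geq3$ is fixed, constants may depend on $k$, and ``w.h.p.'' means with probability $1-o(1)$ as $n\to\infty$. We write $rn$ for $\lfloor rn\rfloor$ when it is a number of clauses.

\begin{definition}
A {\em random instance of $k$-Exact Cover of density $r$} has $n$ boolean variables and $rn$ clauses, which are independent uniform $k$-subsets of the variables. A {\em solution} makes exactly one variable of each clause true. The {\em overlap} of two assignments is the fraction of variables on which they agree.
\end{definition}

In the proofs we use $\Phi_m=(C_1,\ldots,C_m)$, where the $C_i$ are independent and uniform in $[n]^k$, and repeated variables count with multiplicity. For $m=O(n)$ the probability that no clause has a repetition is bounded away from zero. Hence events of vanishing, or exponentially small, probability remain so in the original model.

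\begin{definition}
The {\em cost} of $k$ bits is $c(b_1,\ldots,b_k)=|b_1+\cdots+b_k-1|$. Let $H_\Phi(x)$ be the total cost of the clauses of $\Phi$ under $x\in\{0,1\}^n$. Let $u_n(r)=\E\min_x H_{\Phi_m}(x)$, where $m$ is Poisson with mean $rn$. Let $V_m$ be the least number of clauses of $\Phi_m$ violated by an assignment.
\end{definition}

Clearly $V_m\leq \min H_{\Phi_m}\leq kV_m$ and $\E\min H_{\Phi_{rn}}=u_n(r)+O(\sqrt n)$.

\begin{definition}
Fix {\em exponents} $0<y_1<\cdots<y_L$. A {\em cascade} is a random sequence $z=(z_0,\ldots,z_L)$ with finitely many values, and $z_l$ is its {\em level} $l$. For a function $f$ of $z$ put
\[
R_Lf=f,\qquad R_{l-1}f=-\frac1{y_l}\ln\E\big[e^{-y_lR_lf}\,\big|\,z_0,\ldots,z_{l-1}\big],\qquad Rf=\E R_0f.
\]
Independent cascades with the same exponents are combined into one, level by level.
\end{definition}

We use the following standard properties, where $\|f\|=\max|f|$.
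\begin{itemize}
\item[(R1)] $R_l$ is monotone, commutes with adding constants, and is additive on functions of independent cascades.
\item[(R2)] The recursion also makes sense with repeated exponents, and consecutive levels with equal exponents may be merged. Multiplying each exponent by a factor in $[1,\lambda]$ changes $R_lf$ by at most $2(\lambda-1)\|f\|$. Indeed, $R_lf$ is nonincreasing in each exponent, and multiplying all of them by $\lambda$ gives $\lambda^{-1}R_l(\lambda f)$.
\item[(R3)] The {\em tilt by $f$} is the law $Q$ obtained by multiplying the conditional law of $z_l$, for each $l\geq1$, by $e^{-y_l(R_lf-R_{l-1}f)}$. By backward induction, $R_l(f+g)-R_lf=R_l^Qg$, where $R^Q_l$ is computed under $Q$. Summation by parts shows that the density of $Q$ lies between $e^{-2y_L\|f\|}$ and $e^{2y_L\|f\|}$.
\item[(R4)] If $\|f\|,\|g\|\leq B$ then $|Rf-Rg|\leq e^{2y_LB}\,\E|f-g|$. Indeed, by (R3) the derivative of $R(g+t(f-g))$ in $t$ is the mean of $f-g$ under a tilt.
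\end{itemize}

\begin{definition}\label{def:mp}
A {\em trial} $\tau$ consists of a depth $L\geq 1$, exponents, a cascade $z$, and a bit $\xi=\xi(z)\in\{0,1\}$. Let $\xi_j$ and $\xi_{a,j}$ be the bits of independent copies of $z$, let $D$ be Poisson with mean $kr$, and put
\[
X_D=\min_{b\in\{0,1\}}\sum_{a=1}^D c(b,\xi_{a,1},\ldots,\xi_{a,k-1}),\qquad
\cP(r,\tau)=\E_D\,RX_D-(k-1)r\,Rc(\xi_1,\ldots,\xi_k).
\]
Finally, define
\begin{equation}\label{eq:rk}
e_k(r)=\sup_\tau\cP(r,\tau),\qquad r_k=\inf\{r>0: e_k(r)>0\}.
\end{equation}
\end{definition}

The functional $\cP$ is the zero-temperature M\'ezard--Parisi functional of the problem. Its first term is the price of a new variable with its clauses, and the second corrects the density.

\section{Results}

Our main result is that (\ref{eq:rk}) is the threshold.

\begin{theorem}\label{thm:main}
Let $k\geq3$. Then $\frac1{k(k-1)}\leq r_k\leq1$, and:
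\begin{itemize}
\item[(a)] For $r>r_k$ there is $\delta>0$ such that, for large $n$, with probability at least $1-e^{-\delta n}$ every assignment violates at least $\delta n$ clauses of a random instance of $k$-Exact Cover of density $r$.
\item[(b)] For $0<r<r_k$ a random instance of $k$-Exact Cover of density $r$ has a solution w.h.p.
\end{itemize}
Moreover, $u_n(r)/n\to e_k(r)$ for every $r>0$.
\end{theorem}

Every trial with a positive value gives an upper bound on $r_k$. One step of replica symmetry breaking leads to the {\em complexity} functional of survey propagation, the method behind the prediction of \cite{RSZ}.

\begin{theorem}\label{thm:sp}
Let $k\geq 3$, and let $(t_j,f_j)$ and $(t_{a,j},f_{a,j})$ be independent samples from a law $\pi$ on $[0,\infty)\times[0,1]$ with $\E\ln(1+t_1)<\infty$. Put $T_a=\sum_{j=1}^{k-1}t_{a,j}$ and $F_a=\prod_{j=1}^{k-1}f_{a,j}$, and let $D$ be Poisson with mean $kr$. If
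\[
\Sigma(r,\pi)=\E\ln\Big[1+\prod_{a=1}^D(1+T_a-F_a)-\prod_{a=1}^D(1-F_a)\Big]-(k-1)r\,\E\ln\Big[1+\sum_{j=1}^kt_j-\prod_{j=1}^kf_j\Big]
\]
is negative, then $r_k\leq r$. In particular $r_3\leq0.64$.
\end{theorem}

In Section~\ref{sec:remarks} we deduce that $r_k$ is computable, and that it is the $q$-overlap threshold for $q\geq1-e^{-kr_k}$.

\section{Proof of the upper bound (Theorem~\ref{thm:main} (a))}

The next lemma is the source of convexity. Once the bits of a clause have been paid for, the price of the clause is a minimum of quantities that each involve a single bit.

\begin{lemma}\label{lem:min}
Let $K$ be a function bounded below on some set, and let $b_1,\ldots,b_k$ be $\{0,1\}$-valued functions on that set. Put $\gamma(b)=\min\{2,\ \inf_{\{b=1\}}K-\inf K\}$. Then
\[
\inf\Big(K-\sum_jb_j+c(b_1,\ldots,b_k)\Big)-\inf K=\min_j\gamma(b_j)-1.
\]
\end{lemma}

\begin{proof}
We have $c(b_1,\ldots,b_k)-\sum_jb_j=\min_j2(1-b_j)-1$. Also $\inf(K+2(1-b))=\inf K+\gamma(b)$. Exchange the infimum with the minimum over $j$.
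\end{proof}

To apply this to a trial, we write $R$ as an infimum, using Ruelle's construction \cite{Rue}. Take the rooted tree of depth $L$ in which every inner vertex has countably many children. Independently at each vertex of depth $l-1$, weight the edges to its children by the points of a Poisson process of intensity $e^{y_ls}\,ds$ on $\mathbb R$. Let $h_\alpha$ be the total weight of the path to the leaf $\alpha$. Independently of the weights, label the root by a sample of $z_0$. Label the children of each vertex by independent samples of the next level, given the labels above them. Let $z^\alpha$ be the sequence of labels on the path to $\alpha$.

\begin{lemma}\label{lem:ruelle}
$\inf_\alpha h_\alpha$ is integrable, and $\E\inf_\alpha(h_\alpha+f(z^\alpha))=\E\inf_\alpha h_\alpha+Rf$.
\end{lemma}

\begin{proof}
Consider a vertex of depth $l$, and count only the weights below it. We claim that, given the labels down to this vertex, the infimum over its subtree is distributed as $G_l+R_lf$, where the law of $G_l$ depends only on the exponents. This holds with $G_L=0$.

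Shifting the points of a Poisson process of intensity $e^{ys}ds$ by independent copies of a variable $Y$ multiplies the intensity by $\E e^{-yY}$. So the values offered to a vertex of depth $l-1$ by its children form a Poisson process of intensity $\E[e^{-y_lG_l}]\,e^{y_l(s-R_{l-1}f)}ds$. This gives the claim for $l-1$, with $e^{y_lG_{l-1}}$ exponentially distributed. Thus $G_{l-1}$ is integrable, and $\E e^{-yG_{l-1}}<\infty$ for $0<y<y_l$, as the next step requires.
\end{proof}

\begin{proposition}\label{prop:interp}
For every trial, $u_n(r)\geq n\cP(r,\tau)-Cn^{2/3}$, where $C$ depends only on $k$ and on an upper bound for $r$.
\end{proposition}

\begin{proof}
We work with functions of pairs $(x,\alpha)$. A {\em formula bit} is $x_v$ for a uniform $v\in[n]$. A {\em trial bit} is $\xi(z^\alpha)$ for a fresh labeling of the tree. Let $J=\lceil krn+n^{2/3}\rceil$. For nonnegative integers $a=(a_1,a_2,a_3)$, let $K$ be the sum of $h_\alpha$ and the following terms, all bits being sampled independently:
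\begin{itemize}
\item $a_1$ costs $c$, each on $k$ formula bits;
\item $a_2$ costs $c$, each on one formula bit and $k-1$ trial bits;
\item $a_3$ costs $c$, each on $k$ trial bits;
\item $(J-ka_1-a_2)_+$ {\em spare} formula bits and $((k-1)(J-a_2)-ka_3)_+$ {\em spare} trial bits.
\end{itemize}
Put $w(a)=\E\inf K$, and let $\Delta_i$ be the change in $w$ when $a_i$ increases by one. Then $|\Delta_i|\leq2k$.

Suppose there are at least $n^{2/3}/2$ spare bits of each kind. We can then increase $a_i$ by choosing the required spare bits uniformly without replacement, and replacing their sum by their cost. Let $p(s)$ and $\tilde p(s)$ be the fractions of spare formula bits and of spare trial bits with $\gamma>s$. By Lemma~\ref{lem:min}, up to errors $O(n^{-2/3})$,
\[
\Delta_1+1=\E\int_0^2p^k\,ds,\qquad \Delta_2+1=\E\int_0^2p\,\tilde p^{\,k-1}ds,\qquad \Delta_3+1=\E\int_0^2\tilde p^{\,k}ds.
\]
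Since $kp\tilde p^{\,k-1}\leq p^k+(k-1)\tilde p^{\,k}$, we get $k\Delta_2-\Delta_1-(k-1)\Delta_3\leq O(n^{-2/3})$.

For $t\in[0,1]$ let $a_1,a_2,a_3$ be independent Poisson variables with means $(1-t)rn$, $tkrn$ and $(1-t)(k-1)rn$, and let $\varphi(t)=\E w(a)$. The costs use on average $krn$ formula bits and $(k-1)krn$ trial bits, with variances $O(n)$. So the expected number of spare bits is $O(n^{2/3})$. By Chebyshev's inequality, the supposition of the previous paragraph fails with probability $O(n^{-1/3})$. Therefore
\[
\varphi'(t)=rn\,\E[k\Delta_2-\Delta_1-(k-1)\Delta_3]\leq O(n^{2/3}).
\]

At the endpoints we drop the spare bits, which changes $\varphi$ by $O(n^{2/3})$. At $t=0$ the infima over $x$ and $\alpha$ separate. At $t=1$ the variables have independent Poisson degrees of mean $kr$, and we minimize over each of them first. Lemma~\ref{lem:ruelle} and (R1) give, up to $O(n^{2/3})$,
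\[
\varphi(0)=\E\inf h+u_n(r)+(k-1)rn\,Rc(\xi_1,\ldots,\xi_k),\qquad \varphi(1)=\E\inf h+n\,\E_DRX_D.
\]
The proposition follows.
\end{proof}

If $r>r_k$, some trial is positive at a density below $r$. As $u_n$ is nondecreasing, Proposition~\ref{prop:interp} gives $\E V_{rn}=\Omega(n)$. Changing one clause changes $V_{rn}$ by at most one, so the bounded differences inequality proves Theorem~\ref{thm:main} (a).

\begin{proof}[Proof of Theorem~\ref{thm:sp}]
Suppose first that $\pi$ has finite support, and take $L=2$. Let $z_0=(t,f)$ have law $\pi$. Let $z_1$ be $1$, $0$ or $*$ with probabilities proportional to $t$, $f$ and $1-f$. Let $\xi=z_2$ equal $z_1$ if $z_1\neq *$, and be a fair bit otherwise. As $y_2\to\infty$, $R_1$ becomes the minimum over the starred bits. Call the limiting value of the functional $\cP_y$, where $y=y_1$. Then $\cP_y\leq e_k(r)$. This extends to every $\pi$ by approximation, since the two values of $R_0$ are continuous in the pairs $(t,f)$ and bounded by $kD$ and $k$.

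As $y\to\infty$, $yR_0$ increases to minus the logarithm of the probability that the starred bits can be set so as to give cost zero. We compute these probabilities, omitting a factor $(1+t)^{-1}$ for each bit.

A clause can be satisfied if it has exactly one $1$, or no $1$ and some $*$. This has weight $1+\sum_jt_j-\prod_jf_j$. In $X_D$, the choice $b=1$ is feasible with weight $1$, the choice $b=0$ with weight $\prod_a(1+T_a-F_a)$, and both with weight $\prod_a(1-F_a)$.

The omitted factors contribute $k(k-1)r\,\E\ln(1+t_1)$ to each of the two terms, and cancel. The first expectation in $\Sigma$ is finite and nonnegative, so $\Sigma<0$ makes the second finite too. By monotone convergence $y\cP_y\to-\Sigma(r,\pi)>0$. Thus $e_k(r)>0$.

For $k=3$ and $r=0.64$, let $\pi$ be the point mass at $(0.23,0.5)$. Then
\[
\Sigma=e^{-1.92}\sum_{d\geq1}\frac{1.92^d}{d!}\ln(1+1.21^d-0.75^d)-1.28\ln1.565.
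\]
The first eight terms of the sum are at most
\[
0.7266,\quad1.1847,\quad1.0078,\quad0.5885,\quad0.2633,\quad0.0958,\quad0.0294,\quad0.0079.
\]
For $d\geq9$ the logarithm is at most $d/4$, so the remaining terms total less than $0.003$. Hence $\Sigma<3.907\,e^{-1.92}-0.5732<0$.
\end{proof}

\section{Proof of the lower bound (Theorem~\ref{thm:main} (b))}

The proof has two parts. We first show that below $r_k$ only $o(n)$ clauses need be violated. We then show that a slight decrease of the density removes these violations.

\subsection{Few violated clauses}

We use the cavity scheme of Aizenman, Sims and Starr \cite{ASS}. It yields a functional like $\cP$, except that all the bits are read from one cascade, while a trial requires independent copies. A bounded perturbation will make the difference negligible. The idea of perturbing by fields that depend on an auxiliary hierarchy with closely spaced exponents is from \cite{O1}. Our analysis uses the chain rule argument behind the pinning lemma \cite{Mon2,RT}.

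Fix $\beta,B,\e>0$ and an integer $M$, and choose $T\geq 1$ with $\beta B^2e^{-T/2}\leq\e$. Until the end of the proof of Proposition~\ref{prop:dec}, $C$ denotes constants that depend only on $\beta,B,M,T$. For a depth $L\geq2$ to be chosen, put
\[
y_l=\beta e^{-(L-l)T/L},\qquad \zeta=y_l/y_{l+1}=e^{-T/L}.
\]
An {\em $l$-test} is a function $\theta:\{0,1\}\to[-B,B]$ determined by a cascade whose levels $0,\ldots,l$ are deterministic. It is always applied to a bit $\xi$ of an independent cascade. Thus $R_l\theta(\xi)$ is a function of levels $0,\ldots,l$ of the latter.

\begin{lemma}\label{lem:net}
For any fixed depth and exponents, any $l$ and any $\eta>0$, there is a finite set $\cN_l$ of $l$-tests with the following property. For every $l$-test $\theta$ there is $\theta'\in\cN_l$ such that $\|R_l\theta(\xi)-R_l\theta'(\xi)\|\leq\eta$ for every cascade and bit $\xi$.
\end{lemma}

\begin{proof}
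For $l=L$, round the two values of $\theta$. An $(l-1)$-test becomes an $l$-test once its level $l$ is given. Replace these $l$-tests by members of a set $\cN_l$ of precision $\eta/2$. Then $e^{-y_lR_{l-1}\theta(\xi)}$ becomes a convex combination of the finitely many functions $\E[e^{-y_lR_l\theta'(\xi)}\mid z_0,\ldots,z_{l-1}]$, $\theta'\in\cN_l$. They take values in $[e^{-y_lB},e^{y_lB}]$, so it remains to round the coefficients.
\end{proof}

Let $\eta,\rho\in(0,1/2)$ and an integer $N$ be further parameters, and take the sets $\cN_l$ of precision $\eta$. For $\theta\in\cN_{l+1}$, let $\theta^\rho$ be the $l$-test that tosses a coin at level $l+1$, and equals $\theta$ with probability $\rho$ and $0$ otherwise. A {\em type} is a pair $(l,\theta)$ with $1\leq l\leq L$, where $\theta$ belongs to $\cN_l$ or is one of these diluted $l$-tests.

A {\em probe} is the following cascade. At level $0$ it chooses a uniform $v\in[n]$ and a uniform type $(l,\theta)$. It does nothing at levels $1,\ldots,l-1$, draws a fair bit $b$ at level $l$, and then runs the cascade of $\theta$. Its {\em cost} is $b\,\theta(x_v)$.

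Given $H:\{0,1\}^n\to\mathbb R$, combine $N$ independent probes with a uniform $x\in\{0,1\}^n$ drawn at level $L$. Let $H^+$ be $H(x)$ plus the costs of the probes, and let $Q$ be the tilt by $H^+$.

\begin{proposition}\label{prop:dec}
One can choose $L,\eta,\rho,N$, depending only on $\beta,B,M,\e$, so that the following holds. For every $n$ and $H$ there is a random trial such that, for all $F:\{0,1\}^M\to[-B,B]$,
\[
\big|\E\,R^QF(x_{v_1},\ldots,x_{v_M})-\E\,RF(\xi_1,\ldots,\xi_M)\big|\leq\e.
\]
The first expectation is over independent uniform $v_j\in[n]$, and the second is over the trial.
\end{proposition}

\begin{proof}
In this proof all recursions are computed under $Q$. Unconditional expectations also average over the uniform variables $v,v',v_j$, and over an independent uniform $i\in\{0,\ldots,N\}$.

Let $\cF_l$ be generated by levels $0,\ldots,l$. Let $\cG_l$, the {\em cut} in level $l$, be generated by $\cF_{l-1}$, by level $l$ of the first $i$ probes and, if $l=L$, by $x$. Thus $\cG_l\subseteq\cF_l\subseteq\cG_{l+1}$. For an $l$-test $\theta$ and an independent copy $\tilde\theta$ of it, put
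\[
A_l^\theta(v)=\E\big[e^{-y_lR_l\theta(x_v)}\,\big|\,\cG_l\big],\qquad
A_l^\theta(v,v')=\E\big[e^{-y_lR_l(\theta(x_v)+\tilde\theta(x_{v'}))}\,\big|\,\cG_l\big].
\]
These quantities lie in $[e^{-2\beta B},e^{2\beta B}]$. We write $o_N(1)$ for terms that tend to zero as $N\to\infty$ with the other parameters fixed, uniformly in $n$ and $H$.

\medskip\noindent{\em Step 1. For every type $(l,\theta)$,}
\begin{equation}\label{eq:pin}
\E\big|A_l^\theta(v,v')-A_l^\theta(v)A_l^\theta(v')\big|=o_N(1).
\end{equation}
Consider the tilted law $Q'$ with $N+2$ probes. Let $b$ be the bit of the last probe, and let $g_j$ be level $l$ of probe $j$. By the chain rule, the mutual informations $I(b;g_{i+1}\mid\cG_l)$ under $Q'$, for $i=0,\ldots,N$, sum to at most $\ln2$.

With a positive probability that does not depend on $N$, probes $i+1$ and $N+2$ both have type $(l,\theta)$. Let $v,v'$ be their variables. The other $N$ probes define a copy of $Q$, with the same cut. By (R3), the conditional law of the two bits given $\cG_l$ is proportional to
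\[
\big(1,\ A_l^\theta(v),\ A_l^\theta(v'),\ A_l^\theta(v,v')\big).
\]
By Pinsker's inequality their mutual information is at least $C^{-1}(A_l^\theta(v,v')-A_l^\theta(v)A_l^\theta(v'))^2$. Also by (R3), the density of $Q'$ with respect to $Q$ on $\cG_l$ is at least $e^{-4\beta B}$. Averaging over $i$ proves (\ref{eq:pin}).

\medskip\noindent{\em Step 2. For $1\leq l<L$ and $\theta\in\cN_{l+1}$,}
\begin{equation}\label{eq:cov}
\chi_{l,\theta}:=\E\,\Cov\big(A^\theta_{l+1}(v),A^\theta_{l+1}(v')\,\big|\,\cG_l\big)^2\leq C\rho+o_N(1).
\end{equation}
Write $a_v=A_{l+1}^\theta(v)-1$ and $\bar a_v=\E[a_v\mid\cF_l]$. From the definition of $\theta^\rho$,
\[
A_l^{\theta^\rho}(v)=\E\big[(1+\rho\bar a_v)^\zeta\,\big|\,\cG_l\big],\qquad
A_l^{\theta^\rho}(v,v')=\E\Big[\E\big[(1+\rho a_v)(1+\rho a_{v'})\,\big|\,\cF_l\big]^\zeta\,\Big|\,\cG_l\Big]+o_N(1).
\]
The second identity holds in $L^1$, and uses (\ref{eq:pin}) for the type $(l+1,\theta)$. A Taylor expansion in $\rho$ gives
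\[
A_l^{\theta^\rho}(v,v')-A_l^{\theta^\rho}(v)A_l^{\theta^\rho}(v')=\zeta\rho^2(\Gamma_1+\zeta\Gamma_2)(v,v')+O(\rho^3)+o_N(1),
\]
where
\[
\Gamma_1(v,v')=\E[\Cov(a_v,a_{v'}\mid\cF_l)\mid\cG_l],\qquad \Gamma_2(v,v')=\Cov(\bar a_v,\bar a_{v'}\mid\cG_l).
\]
By (\ref{eq:pin}) for the type $(l,\theta^\rho)$, the entries of $\Gamma_1+\zeta\Gamma_2$ have mean absolute value at most $C\rho+o_N(1)$. They are bounded, so the same holds for their mean square. The matrices $\Gamma_1,\Gamma_2$ are positive semidefinite, so the Frobenius norm of $\Gamma_1+\Gamma_2$ is at most $\zeta^{-1}$ times that of $\Gamma_1+\zeta\Gamma_2$. Since $\Gamma_1+\Gamma_2$ is the covariance in (\ref{eq:cov}), the claim follows.

We will use it in the following form. If $|W|\leq1$ and $W$ does not depend on $v$, then
\begin{equation}\label{eq:W}
\E\big|\Cov(A_{l+1}^\theta(v),W\mid\cG_l)\big|\leq\chi_{l,\theta}^{1/4}.
\end{equation}
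To see this, condition on $\cG_l$, let $\hat a_v$ be $a_v$ minus its mean, and let $z,z'$ be independent samples. Then
\[
\E_v\Cov(a_v,W)^2=\E_{z,z'}\big[W(z)W(z')\,\E_v\hat a_v(z)\hat a_v(z')\big]\leq\big(\E_{v,v'}\Cov(a_v,a_{v'})^2\big)^{1/2}
\]
by the Cauchy--Schwarz inequality. Jensen's inequality gives (\ref{eq:W}).

\medskip\noindent{\em Step 3. Most levels reveal little.} For $1\leq l<L$ let
\[
d_l=\E\sup_\theta\big|A_{l+1}^\theta(v)-\E[A_{l+1}^\theta(v)\mid\cG_l]\big|,
\]
the supremum being over all $(l+1)$-tests. We claim that if $\kappa$ divides $L$ then
\begin{equation}\label{eq:d}
\frac1L\sum_{l}d_l\leq\frac C\kappa+\frac{C_\kappa}{\sqrt L},
\end{equation}
where $C_\kappa$ depends only on $\kappa,\beta,B,T$.

Split levels $1,\ldots,L$ into $\kappa$ consecutive groups of equal size, and raise each exponent to the largest one in its group. By (R2) this changes each $A^\theta_{l+1}(v)$ by at most $C/\kappa$. Merging each group gives a cascade of depth $\kappa$, with recursion $\bar R_j$ and with exponents $\bar y_j$ that do not depend on $L$. Take its sets $\bar\cN_j$ from Lemma~\ref{lem:net}, with precision $1/\kappa$.

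Suppose level $l+1$ is in group $j$. Then $A_{l+1}^\theta(v)$ is within $C/\kappa$ of a convex combination of the variables $\E[Y\mid\cG_{l+1}]$, where $Y=e^{-\bar y_j\bar R_j\theta'(x_v)}$ and $\theta'\in\bar\cN_j$. The coefficients depend only on $\theta$. Hence
\[
d_l\leq C/\kappa+\sum_Y\E\big|\E[Y\mid\cG_{l+1}]-\E[Y\mid\cG_l]\big|.
\]
The number of variables $Y$ does not depend on $L$. For each of them, orthogonality of martingale increments bounds the sum over $l$ by $C\sqrt L$. This proves (\ref{eq:d}).

\medskip\noindent{\em Step 4. Separating the copies.} Take $M$ copies of $Q$ that are independent given level $0$, with assignments $x^1,\ldots,x^M$. For their initial segments $z^1,\ldots,z^M$ up to the cut in level $l$, define $\Psi_l$ by
\[
e^{-y_l\Psi_l(z^1,\ldots,z^M)}=\E\big[e^{-y_lR_lF(x^1_{v_1},\ldots,x^M_{v_M})}\,\big|\,z^1,\ldots,z^M\big].
\]
Let $\psi_l(z)=\Psi_l(z,\ldots,z)$, a function on a single copy of $Q$. Then $\psi_L=F(x_{v_1},\ldots,x_{v_M})$. We compare $\psi_{l+1}$ with $\psi_l$.

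Put $Z=e^{-y_{l+1}\Psi_{l+1}}$. Once levels $0,\ldots,l+1$ of all copies but the $j$th are given, those copies and $F$ define an $(l+1)$-test for the bit $x^j_{v_j}$. Therefore
\begin{equation}\label{eq:mix}
Z(z^1,\ldots,z^M)=\sum_\theta p_\theta\,A_{l+1}^\theta(v_j)(z^j),
\end{equation}
a convex combination whose tests and coefficients depend on neither $z^j$ nor $v_j$. Up to an error $C\eta$, the tests may be taken from $\cN_{l+1}$.

Given $\cG_l$, let $z,z^1,\ldots,z^M$ be independent continuations up to the next cut. Put $Z'=Z(z,\ldots,z)$ and $Z''=Z(z^1,\ldots,z^M)$. Pass from $Z'$ to $Z''$ by changing one argument at a time. By (\ref{eq:mix}), each change has mean absolute value at most $2d_l$. Its conditional mean given $\cG_l$ is, up to $C\eta$, the sum over $\theta\in\cN_{l+1}$ of $\Cov(A_{l+1}^\theta(v_j),\E[p_\theta\mid z]\mid\cG_l)$. So (\ref{eq:W}) yields
\begin{equation}\label{eq:ZZ}
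\E|Z'-Z''|\leq Cd_l,\qquad \E\big|\E[Z'-Z''\mid\cG_l]\big|\leq C\eta+C\sum_{\theta\in\cN_{l+1}}\chi_{l,\theta}^{1/4}.
\end{equation}

Let $Y'$ and $Y''$ be the conditional means of $Z'$ and $Z''$ given levels $0,\ldots,l$ of their arguments. By the recursion, $R\psi_{l+1}=R\psi'$, and
\[
\psi'=-\frac1{\zeta y_{l+1}}\ln\E[(Y')^\zeta\mid\cG_l],\qquad \psi_l=-\frac1{\zeta y_{l+1}}\ln\E[(Y'')^\zeta\mid\cG_l],
\]
where the first formula defines $\psi'$. For a random variable $Y$ and a constant $a$, both in $[e^{-\beta B},e^{\beta B}]$, Taylor's formula gives
\[
0\leq\ln\E Y-\zeta^{-1}\ln\E Y^\zeta\leq C(1-\zeta)\operatorname{Var}Y\leq\frac CL\,\E|Y-a|.
\]
Apply this given $\cG_l$, to $Y'$ with $a=\E[Z''\mid\cG_l]$ and to $Y''$ with $a=\E[Z'\mid\cG_l]$. Since $Z'$ and $Z''$ are conditionally independent, in both cases $\E|Y-a|\leq\E|Z'-Z''|$. Now (R4) and (\ref{eq:ZZ}) give
\[
\E|R\psi_{l+1}-R\psi_l|\leq C\,\E|\psi'-\psi_l|\leq C\Big(\frac{d_l}L+\eta+\sum_{\theta\in\cN_{l+1}}\chi_{l,\theta}^{1/4}\Big).
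\]
Sum over $l$, and choose $\kappa,L,\eta,\rho,N$ in this order. By (\ref{eq:d}) and (\ref{eq:cov}) we can ensure $\E|R\psi_L-R\psi_1|\leq\e/2$.

Finally, $\psi_1$ is $\cG_1$-measurable, so Hoeffding's lemma gives $|\E R\psi_1-\E\psi_1|\leq y_1B^2/2\leq\e/2$. Given $i$ and $\cG_1$, define a trial as follows. Level $0$ is a uniform $v\in[n]$, levels $1,\ldots,L$ are drawn from $Q$ conditioned on $\cG_1$, and $\xi=x_v$. This trial does not depend on $F$, and for it $RF(\xi_1,\ldots,\xi_M)$ is the average of $\psi_1$ over $v_1,\ldots,v_M$.
\end{proof}

\begin{proposition}\label{prop:cavity}
For every $r>0$, $\limsup_n u_n(r)/n\leq e_k(r)$.
\end{proposition}

\begin{proof}
Fix $\e,\beta>0$ and choose an integer $D_0\geq1$ with $k\,\E[D\,\mathbf 1_{D>D_0}]\leq\e$. Take the parameters of Proposition~\ref{prop:dec} for $M=B=kD_0$. Let $f_n(\lambda)=\E\,RH_\Phi^+$, where $\Phi$ has $n$ variables and a Poisson number of clauses of mean $\lambda$. Since $f_n(rn)\geq u_n(r)-NB$, it suffices to bound the upper limit of $f_{n+1}(r(n+1))-f_n(rn)$.

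In the formula on $n+1$ variables, the number of clauses avoiding the last variable is Poisson with mean $\lambda_n=rn-(k-1)r+O(1/n)$. The number containing it once is an independent Poisson variable of mean $kr+O(1/n)$. Clauses containing it more than once, and probes placed on it, have expected number $O(1/n)$ and can be neglected. Let $Q$ be the tilt for the clauses avoiding the last variable. Averaging over that variable at level $L$ gives at most the minimum over it plus $(\ln2)/\beta$. Thus (R3) gives
\[
f_{n+1}(r(n+1))-f_n(\lambda_n)\leq\E R^QX_D+(\ln2)/\beta+o(1),
\]
where the bits in $X_D$ are coordinates of $x$ at independent uniform positions.

The derivative $f_n'(\lambda)$ is the expected increment caused by one more clause, which lies in $[0,k]$. For $\lambda$ between $\lambda_n$ and $rn$, the Poisson laws of means $\lambda$ and $\lambda_n$ are at total variation distance $o(1)$. So
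\[
f_n(rn)-f_n(\lambda_n)=(k-1)r\,\E R^Qc(x_{v_1},\ldots,x_{v_k})+o(1).
\]
Subtract, and apply Proposition~\ref{prop:dec}, given the formula, to $c$ and to each $X_D$ with $D\leq D_0$. For $D>D_0$ use $0\leq X_D\leq kD$. The upper limit is at most $e_k(r)+(2+kr)\e+(\ln2)/\beta$. Let $\e\to0$ and $\beta\to\infty$.
\end{proof}

Propositions~\ref{prop:interp} and~\ref{prop:cavity} show that $u_n(r)/n\to e_k(r)$.

\subsection{No violated clauses}

A {\em pin} is a constraint $x_v=b$, where $b$ is prescribed and $v$ is uniform in $[n]$. A set $S\subseteq\{0,1\}^n$ {\em survives} a list of constraints if one of its members satisfies them all. The next lemma is a multiplicative version of Carenini's replacement of short clauses by long ones \cite{Car}.

\begin{lemma}\label{lem:replace}
Let $p\geq1$ and $\ell\geq k(2p)^k$. Fix a set $S$, and prescribe the values of at most $p$ independent pins. The probability that $S$ survives $\ell$ random clauses is at most twice the probability that it survives the pins.
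\end{lemma}

\begin{proof}
Let $g=k(2p)^{k-1}$. Consider a nonempty set $S'$ and a pin with value $b$, and let $\phi$ be the fraction of variables equal to $1-b$ throughout $S'$. Then $S'$ survives the pin with probability $1-\phi$. A clause made of such variables is violated throughout $S'$, so $S'$ survives $g$ clauses with probability at most $(1-\phi^k)^g$. If $\phi\geq1/(2p)$ then
\[
(1-\phi^k)^g\leq(1-\phi)\big(1+(k-1)\phi\big)e^{-(g-1)\phi^k}\leq1-\phi.
\]
So for every $\phi$ we have $1-\phi\geq(1-\frac1{2p})(1-\phi^k)^g$. Replace batches of $g$ clauses by pins one at a time, each time letting $S'$ be the part of $S$ that satisfies all the other constraints. Discard the remaining clauses, and note that $(1-\frac1{2p})^p\geq\frac12$.
\end{proof}

Fix $s=2^h\geq24k$, with $h$ an integer. For a pattern $\sigma\in\{0,1\}^M$ and $I\subseteq[M]$, let $\sigma^I$ be $\sigma$ with the coordinates in $I$ flipped. The next lemma says that a pattern that survives many clauses is unlikely to have large block sensitivity, in the sense of \cite{Nis}.

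\begin{lemma}\label{lem:sens}
Let $M\leq\log_2\ell$, $S\subseteq\{0,1\}^n$ and $\sigma\in\{0,1\}^M$, and let $I_1,\ldots,I_s\subseteq[M]$ be pairwise disjoint. Choose $v\in[n]^M$ uniformly, and write $x(v)=(x_{v_1},\ldots,x_{v_M})$. The probability that
\begin{itemize}
\item[(i)] $\{x\in S:x(v)=\sigma\}$ survives $\ell$ independent random clauses, and
\item[(ii)] for each $j\leq s$, no $x\in S$ has $x(v)=\sigma^{I_j}$
\end{itemize}
is at most $C\ell^{-6}$, where $C$ depends only on $k$.
\end{lemma}

\begin{proof}
We may assume that $\ell$ is large. We may also assume that the blocks $I_j$ are nonempty, since otherwise (i) contradicts (ii). Let $p$ be the largest integer with $k(2p)^k\leq\ell$, and let $N=\lfloor p/(2M)\rfloor$. Then $N\geq\ell^{1/(2k)}$.

A {\em copy} of block $j$ is a uniform element of $[n]^{I_j}$. For each $j$ take $2N$ independent copies, the first being the restriction of $v$. Pin the first $N$, the {\em plain} copies, to the restriction of $\sigma$ to $I_j$. Pin the other $N$ to its complement. Pin the coordinates of $v$ outside the blocks according to $\sigma$. Let $E$ be the event that $S$ survives all these pins. Condition (ii) depends only on $v$. So Lemma~\ref{lem:replace}, applied given $v$, bounds our probability by $2\Pr[E\text{ and (ii)}]$.

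Call a copy of block $j$ {\em blocked} if $S$ does not survive the following pins: those outside the blocks, those of all plain copies of the other blocks, and the complemented pattern on this copy. Let $Y_j$ be the number of blocked plain copies of block $j$.

If a choice of one plain copy of each block satisfies (ii), then all the chosen copies are blocked. The event $E$ is invariant under permuting the plain copies of a block. Hence
\[
\Pr[E\text{ and (ii)}]\leq N^{-s}\,\E[\mathbf 1_E\,Y_1\cdots Y_s].
\]
On $E$, every blocked copy is plain. Given the coordinates outside the blocks and the copies of the other blocks, the $2N$ copies of block $j$ are blocked independently, with equal probabilities. If exactly $t$ are blocked, they are all plain with probability at most $2^{-t}$. So $\Pr[E,\ Y_j\geq\sqrt N]\leq2^{-\sqrt N}$. The right-hand side above is therefore at most $N^{-s/2}+s2^{-\sqrt N}=O(\ell^{-6})$.
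\end{proof}

The {\em factor graph} of a formula joins each clause to its variables, with multiplicity. A double edge counts as a cycle.

\begin{lemma}\label{lem:uni}
A formula whose factor graph is connected and has at most one cycle has a solution.
\end{lemma}

\begin{proof}
If there is a cycle, set its variables to $0$. In each of its clauses, set one of the $k-2$ other variables to $1$ and the rest to $0$. If there is no cycle, set any one variable to $0$. The remaining clauses can be ordered so that each has exactly one assigned position when it is reached, and each can then be satisfied.
\end{proof}

Let $G$ be the event that every ball of radius $8h+1$ in the factor graph of $\Phi_{2n}$ has at most one cycle. The expected number of connected subgraphs of bounded size with more edges than vertices is $O(1/n)$, so $G$ holds w.h.p.

\begin{lemma}\label{lem:plateau}
For $m\leq2n$ and $1\leq\ell\leq n$,
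\[
\E\big[V_m\,\mathbf 1_G\,\mathbf 1_{V_{m+\ell}=V_m}\big]\leq Cn\ell^{-3},
\]
where $C$ depends only on $k$.
\end{lemma}

\begin{proof}
If $V_{m+\ell}=V_m$, then an optimal assignment of $\Phi_{m+\ell}$ is optimal for $\Phi_m$ and satisfies $C_{m+1},\ldots,C_{m+\ell}$. Here optimal means violating the fewest clauses. By symmetry, it suffices to bound by $O(\ell^{-3})$ the probability that $G$ holds and
\begin{equation}\label{eq:event}
\text{some optimal assignment $x$ of $\Phi_m$ violates $C_1$ and satisfies $C_{m+1},\ldots,C_{m+\ell}$.}
\end{equation}
We may assume that $\ell$, and hence $n$, is large.

\medskip\noindent{\em The neighborhood.} Let $\cB_t$ be the ball of radius $2t+1$ around $C_1$ in the factor graph of $\Phi_m$. On $G$ the number of cycles of $\cB_t$ changes at most once for $t\leq4h$. So for $t=0$ or $t=2h$, the ball $\cB=\cB_{t+2h}$ consists of $\cB_t$, which has at most one cycle, and of disjoint trees attached to its outermost variables. We treat these two values of $t$ separately. Call the variables at distance $2(t+2h)+1$ from $C_1$ the {\em boundary}, and the other variables of $\cB$ {\em interior}.

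Until $n/2$ variables have been seen, the exploration of $\cB$ is dominated by a branching process in which a variable has $\mathrm{Bin}(2n,2k/n)$ clauses as children and a clause has at most $k$ variables. The size of a bounded number of generations has all exponential moments bounded uniformly in $n$. Thus, except with probability $O(\ell^{-3})$, the ball $\cB$ has at most $\log_2\ell$ vertices.

Condition on such a ball, with everything revealed except the names $v=(v_1,\ldots,v_M)$ of its boundary variables. The clauses of $\Phi_m$ outside $\cB$ are then independent and uniform among the tuples avoiding the interior. The tuple $v$ is independent of them, and is uniform among tuples of distinct non-interior variables. Its density with respect to the uniform law on $[n]^M$ is at most $2^M\leq\ell$. Condition on the outside clauses too.

\medskip\noindent{\em The repairs.} Let $x$ be as in (\ref{eq:event}). For each word $w\in\{1,2\}^h$ we define an assignment $x^w$ of the variables of $\cB$. On $\cB_t$ it is a fixed solution, given by Lemma~\ref{lem:uni}. We then go through the layers $1,\ldots,2h$ of clauses of the attached trees. Consider a clause in layer $j$ with parent variable $u$.
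\begin{itemize}
\item If $u$ is unchanged, or $x$ violates the clause, its children keep their values from $x$.
\item Otherwise, if $u$ changed from $0$ to $1$, the true child is set to $0$.
\item Otherwise $u$ changed from $1$ to $0$, and child number $w_{\lceil j/2\rceil}$ is set to $1$. This child exists because $k\geq3$.
\end{itemize}
The assignment $x^w$ satisfies $C_1$ and every clause of $\cB$ that $x$ satisfies.

If a boundary variable changes, so do all its ancestors in its tree, and their values under $x$ alternate. In each pair of layers $2j-1,2j$, the path to this variable therefore passes through a clause where the third rule was used, and the child it takes there is $w_j$. So the variable determines $w$. The sets $I_w\subseteq[M]$ of changed boundary positions are thus $s$ pairwise disjoint blocks.

Let $S\subseteq\{0,1\}^n$ consist of the assignments that violate no more outside clauses than $x$ does, and let $\sigma=x(v)$. No $x'\in S$ has $x'(v)=\sigma^{I_w}$. Otherwise, replacing the interior values of $x'$ by those of $x^w$ would give an assignment better than $x$. Hence conditions (i) and (ii) of Lemma~\ref{lem:sens} hold.

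The pattern $\sigma$ and the blocks are determined by the values of $x$ on $\cB$, for which there are at most $\ell$ choices. As $x$ is optimal, its number of violated outside clauses exceeds the least possible by at most the number of clauses of $\cB$. So there are at most $\ell$ choices for $S$. Including the density of $v$, the union bound gives probability at most $\ell^3\cdot C\ell^{-6}$.
\end{proof}

\begin{proposition}\label{prop:boost}
There is $C\geq1$, depending only on $k$, such that for $0<r<r'\leq2$ and $0<\e\leq1$,
\[
\Pr[V_{rn}\geq1,\ V_{r'n}\leq\e n]\leq\frac{C\sqrt\e}{r'-r}+o(1).
\]
\end{proposition}

\begin{proof}
Let $J\leq n$ be a power of two and $\ell=\lceil\sqrt{n/J}\,\rceil$. We count the indices $m\leq2n$ with $J\leq V_m<2J$. The sequence $V_m$ is nondecreasing, so at most $J\ell$ of them have $V_{m+\ell}>V_m$. By Lemma~\ref{lem:plateau}, the expected number of the others, on $G$, is $O(n^2\ell^{-3}/J)$. Both bounds are $O(\sqrt{nJ})$.

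Summing over $J\leq\e n$, the expected number of $m\leq2n$ with $1\leq V_m\leq\e n$, on $G$, is $O(n\sqrt\e)$. On the event in the statement there are at least $(r'-r)n$ such indices. Apply Markov's inequality.
\end{proof}

We can now finish the proof of Theorem~\ref{thm:main}. Let $r<r'<\min(r_k,2)$. Then $e_k(r')\leq0$, so $\E V_{r'n}=o(n)$ by Proposition~\ref{prop:cavity}. Letting $n\to\infty$ and then $\e\to0$ in Proposition~\ref{prop:boost} shows that $V_{rn}=0$ w.h.p.

An assignment satisfies a random clause with probability at most $\max_pkp(1-p)^{k-1}\leq1/2$. For $r>1$ the expected number of solutions therefore tends to zero. This forces $r_k\leq1$, and so the previous paragraph proves (b) for all $r<r_k$.

Finally, for $r<1/(k(k-1))$ every component of the factor graph has at most one cycle w.h.p.\ \cite{SS}. Lemma~\ref{lem:uni} and part (a) give $r_k\geq1/(k(k-1))$. \qed

\section{Remarks}\label{sec:remarks}

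The $q$-overlap problem of \cite{IN} asks for two solutions whose overlap is $q$ up to a tolerance that tends to zero more slowly than $n^{-1/2}$. Theorem~\ref{thm:main} determines its threshold on a whole interval of overlaps.

\begin{corollary}
Let $k\geq3$ and $1-e^{-kr_k}\leq q<1$. For $r<r_k$ a random instance of density $r$ has, w.h.p., two solutions whose overlap is within $1/n$ of $q$. For $r>r_k$ it has none w.h.p. For $k=3$ this applies to every $q\in[0.854,1)$.
\end{corollary}

\begin{proof}
For $r<r_k$ there is w.h.p.\ a solution, and $(e^{-kr}+o(1))n>(1-q)n$ variables occur in no clause. Flip $\lfloor(1-q)n\rfloor$ of them. The case $r>r_k$ follows from Theorem~\ref{thm:main} (a). The last claim holds because $1-e^{-1.92}<0.854$.
\end{proof}

The formula (\ref{eq:rk}) involves trials of unbounded depth. Nevertheless it can be evaluated in principle, by an argument like the one given for 3-SAT in \cite{O2}.

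\begin{theorem}
For every fixed $k\geq3$, the number $r_k$ is a computable real.
\end{theorem}

\begin{proof}
By continuity, trials with rational probabilities and exponents suffice in (\ref{eq:rk}), and their values at rational $r$ are computable. Listing the pairs $(r,\tau)$ with $\cP(r,\tau)>0$ gives upper bounds whose infimum is $r_k$.

For lower bounds, let $r_k<r<r'\leq2$, and take $\e=(r'-r)^2/(2C)^2$ in Proposition~\ref{prop:boost}. Since $V_{rn}\geq1$ w.h.p., we get $\Pr[V_{r'n}>\e n]\geq1/2-o(1)$. Hence $e_k(r')\geq\e/2$. Let $r$ decrease to $r_k$, and bound $e_k(r')$ by Proposition~\ref{prop:interp}. For some integer $C'$ depending only on $k$, we obtain
\[
r_k\geq r'-C'\sqrt{u_n(r')/n+n^{-1/3}}\qquad\text{for all }n\geq 1\text{ and }0<r'\leq2,
\]
the case $r'\leq r_k$ being trivial. The right-hand side is computable for rational $r'$, and it tends to $r'$ when $r'<r_k$. We list both families of bounds until two of them are as close as required.
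\end{proof}

\section{Conclusions}

Random $k$-Exact Cover has a limiting threshold for every $k\geq3$, and the full replica symmetry breaking hierarchy locates it. For $k=3$, Theorem~\ref{thm:sp} and \cite{KM} place it in $[0.546,0.64]$. We used a point mass for $\pi$ so that the bound could be checked by hand, and we expect richer laws to bring it close to the predicted $0.626$. We have not shown that the survey propagation bound is tight. For $k=3$ this may require computer-assisted estimates like those of \cite{AV}.

Our method does not settle the convergence of the $q$-overlap threshold for smaller $q$, nor does it address the discontinuity of the overlap distribution proposed in \cite{IN}. For a pair of solutions each clause gives two OR constraints, and Lemma~\ref{lem:min} no longer applies.

\end{document}
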